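\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lc}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title[Memory restores controllability]{Memory Restores Global Approximate Boundary Controllability of the One-Dimensional Generalized Burgers Equation with Odd Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the generalized Burgers-Huxley equation with memory on an interval, with an odd convection exponent, a $C^3$ memory kernel, bounded data, and Dirichlet controls at both ends. We prove that its state is globally approximately controllable in $L^2$ at time $T$ if and only if the Huxley term is absent and the kernel does not vanish identically on $[0,T]$. Thus the viscous Burgers equation, which is not approximately controllable in any time, becomes so in every time once an arbitrarily weak exponential memory is added. The proof shows that a slow viscous shock, steered from the boundary, deposits a prescribed distributed force in the memory. For a class of completely monotone kernels that includes $(1+t)^{-p}$, and again without the Huxley term, the solution can even be kept uniformly close to any continuous function of $(x,t)$ from an arbitrarily small time up to $T$. For fixed data and accuracy, both positive results persist when the Huxley coefficient is small enough.
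\end{abstract}
\maketitle

\noindent\textbf{MSC Classification (2020).} 93B05 $\cdot$ 93C20 $\cdot$ 35Q35 $\cdot$ 35R09

\section{Introduction}

\subsection{Model problem}
Let $I=(0,L)$, $T>0$ and $Q=I\times(0,T)$. We are concerned with the control system
\begin{equation}\label{model}
\left\{
\begin{aligned}
&y_t-\eta y_{xx}+ay^\kappa y_x-\int_0^tK(t-s)y_{xx}(s)\,ds=\beta y(1-y^\kappa)(y^\kappa-\gamma)+f_s(x)\ \text{ in } Q,\\
&y(0,t)=u_1(t),\qquad y(L,t)=u_2(t),\qquad y(x,0)=y_0(x),
\end{aligned}\right.
\end{equation}
with state $y$ and controls $u_1,u_2$. For $K(t)=e^{-\delta t}$, this is the one-dimensional form of the generalized Burgers-Huxley (GBH) equation with memory studied by Bag, Akram and Mohan \cite{BAM}. For $\kappa=1$, $\beta=0$ and $K=0$, it is the viscous Burgers equation. Throughout the paper we assume:
\begin{itemize}
\item[(\textbf{A1})] $\eta,a>0$, $\beta\ge0$, $\gamma\in\R$, $\kappa$ is an odd positive integer, $K\in C^3([0,T])$, and $f_s\in L^\infty(I)$.
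\end{itemize}
The kernel may have any sign and size.

\begin{Definition}
The system \eqref{model} is \emph{globally approximately controllable at time $T$} if, for all $y_0\in L^\infty(I)$, $y_T\in L^2(I)$ and $\ve>0$, there are $u_1,u_2\in L^\infty(0,T)$ for which \eqref{model} has a solution with $\|y(T)-y_T\|_{L^2(I)}<\ve$.
\end{Definition}

\subsection{State of the art}
Boundary stabilization of semilinear heat equations with memory was studied in \cite{Mun}. For the Burgers equation with memory, local stabilization by interior feedback is proved in \cite{AM}, and global stabilization of constant states by Neumann feedback in \cite{SK}. The paper \cite{BAM} treats the GBH equation with memory in dimensions two and three, for small steady states and small perturbations. Approximate controllability questions for the one-dimensional GBH equation are considered in \cite{PBB}. We ask how far a boundary control can move the state of \eqref{model} when nothing is small.

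Convection and memory are each known as an obstacle. The viscous Burgers equation is not approximately controllable, as shown by Fursikov and Imanuvilov \cite{FI}; see also D\'iaz \cite{Diaz}. Even with two boundary controls, it is not globally null controllable in small time \cite{GI07}. Small-time global controllability was recovered by Chapouly \cite{Cha}, who added a third control, namely a spatially uniform interior force. Marbach \cite{Mar} and Robin \cite{Rob} obtained null controllability with this force and one boundary control. In dimension two, global null controllability holds without an interior force in suitable geometries \cite{IP}. We therefore work in dimension one, where control of the whole boundary does not suffice.

For the linear heat equation, memory in general destroys null controllability \cite{GI13,HP}, while approximate controllability survives \cite{BI,HP}. We know of no earlier result in which memory gives a nonlinear parabolic equation a global controllability property that it otherwise lacks.

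\subsection{Contribution and methodology}
Our starting point is a term in \cite{BAM}. Since the memory is empty at $t=0$, the equation for $y-y_\infty$ there contains the source $\delta^{-1}e^{-\delta t}\Delta y_\infty$, which is handled by assuming that the steady state $y_\infty$ is small. In other words, a mismatch in the memory acts as a \emph{distributed} force, equal to the kernel times a fixed profile. We show that, for $\beta=0$, boundary controls can create such a force, with any smooth profile and up to an arbitrarily small error (Theorem \ref{th:write}). Under (\textbf{A1}) we obtain the following results.
\begin{itemize}
\item[(i)] The system \eqref{model} is globally approximately controllable at time $T$ if and only if $\beta=0$ and $K\not\equiv0$ on $[0,T]$ (Theorem \ref{th:main}).
\item[(ii)] Let $\beta=0$, and let $K$ be the Laplace transform of a positive measure whose support has a finite accumulation point. Then, for every $\tau\in(0,T)$, the controlled solutions issued from any $y_0\in L^\infty(I)$ are dense in $C(\overline I\times[\tau,T])$ (Theorem \ref{th:track}).
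\item[(iii)] For fixed data and accuracy, the positive results remain true for small $\beta>0$ (Corollary \ref{cor:beta}).
\end{itemize}

The construction is in the spirit of Coron's return method \cite{Cor}. We first bring the state close to a large negative constant $-A$. We then send across $I$ a viscous shock joining $A$ to $-A$, at a speed $\sigma$ much smaller than the convection speed $A^\kappa$. Its passage adds about $-2A/\sigma$ to $\int y_x\,dt$, so a slight modulation of $\sigma$ records any given function in the memory. For (i) we record a large uniform force opposing the flow, and use it as Chapouly uses her third control: the flow carries the target into $I$ and stops at time $T$.

The main difficulty is stability. The equation has no maximum principle, and the shock has to be followed for a number of convective crossing times that tends to infinity. We work with a primitive $v$ of the error, as is customary for viscous shocks \cite{GX}. The maximum principle does apply to $v$ and $v_t$, with the memory as a source. The derivatives $v_x$ and $v_{xx}$, and hence the memory, are then recovered from a first-order differential equation in $x$.

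\subsection{Organization of paper}
Section \ref{sec:pre} fixes the notation, and Section \ref{sec:well} shows how solutions are continued along a reference function. Sections \ref{sec:fast} and \ref{sec:write} deal with fast flows and with the shock, respectively. The controllability theorems are proved in Section \ref{sec:main}.

\section{Notations and Preliminaries}\label{sec:pre}

The $L^2$ and $L^\infty$ norms in $x$ are written $\|\cdot\|$ and $\|\cdot\|_\infty$. Rescaling $x$ and $y$ multiplies $K$ by a positive constant and reduces the problem to $\eta=a=1$. The equation becomes
\begin{equation}\label{eq}
y_t+F(y)_x-y_{xx}-\int_0^tK(t-s)y_{xx}(s)\,ds=\beta g(y)+f_s,\qquad F(y)=\frac{y^{\kappa+1}}{\kappa+1},
\end{equation}
where $g$ is a polynomial of degree $2\kappa+1$ with negative leading coefficient. The flux $F$ is even and convex.

A \emph{solution on $[0,t_0]$} is a bounded function in $C([0,t_0];L^2(I))\cap L^2(0,t_0;H^1(I))$ that satisfies \eqref{eq} in the sense of distributions and equals $y_0$ at $t=0$. The difference $w$ of two solutions with the same boundary traces satisfies
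\[
\frac{d}{dt}\|w\|^2+\|w_x\|^2\le C\|w\|^2+C\int_0^t\|w_x\|^2ds,
\]
so $w=0$. It is therefore enough to construct solutions, and to take their traces as controls.

For linear operators $\partial_t+b\partial_x-\partial_x^2+d$ with bounded measurable coefficients, we use the interior $W^{2,1}_p$ estimates and the comparison principle for strong solutions \cite[Chapter VII]{Lie}. On $\R$, the latter is applied to functions of at most linear growth.

From here to the end of Section \ref{sec:write}, we take $\beta=0$. For a function $G$ on $\overline I\times J$, a Lipschitz function $\varphi$ on $\overline I$, and $B\in\R$, set
\[
[G]_J=\sup_{t\in J}\big(\osc_{I}G(\cdot,t)+\osc_IG_t(\cdot,t)\big),\qquad
N_B(\varphi)=|B|^\kappa\|\varphi-B\|_\infty+\|\varphi_x\|_\infty .
\]
We omit $J$ when it is the whole time interval on which $G$ is defined. This seminorm ignores functions of $t$ alone. The \emph{stored potential} of a solution on $[0,t_0]$ is
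\[
P^{t_0}(x,t)=\int_0^xf_s\,dx'+\int_0^{t_0}K(t-s)y_x(x,s)\,ds,\qquad t_0\le t\le T.
\]
Its $x$-derivative is the force exerted after $t_0$ by the source and by the past.

\begin{Lemma}\label{lem:cont}
The functions $P^{t_0}$ and $\partial_tP^{t_0}$ are continuous on $\overline I\times[t_0,T]$.
\end{Lemma}
\begin{proof}
Let $Z(t)=\int_0^ty_x\,ds$. Integrating \eqref{eq} in time gives
\[
\partial_x\Big(Z(t)+\int_0^tK(t-s)Z(s)\,ds\Big)=y(t)-y_0-tf_s+\int_0^tF(y)_x\,ds\in C([0,t_0];L^2).
\]
Inverting the Volterra operator, we get $Z\in C([0,t_0];H^1)$. It remains to integrate by parts in $s$ in the definition of $P^{t_0}$.
\end{proof}

The reflection $y(x,t)\mapsto-y(L-x,t)$ preserves \eqref{eq}, up to reflecting $f_s$ in the same way. It replaces $P^{t_0}(x,t)$ by $P^{t_0}(L-x,t)$ plus a constant. Hence each statement below has a mirror image, in which the levels $B$ and $-B$ are exchanged. We use both versions.

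\section{Well-posedness and Regularity}\label{sec:well}

Let $y$ be a solution on $[0,t_0]$ with $y(t_0)$ Lipschitz. We wish to continue it to $[t_0,t_1]$ near a \emph{reference} $Y$, by which we mean a bounded Lipschitz function on $\R\times[t_0,t_1]$ that is $C^2$ on $\overline I\times[t_0,t_1]$. A reference given only on $\overline I$ is extended by its boundary values. Write $K*\varphi=\int_{t_0}^tK(t-s)\varphi(s)\,ds$, and define on $I$
\[
\D Y=\int_0^xY_t\,dx'+F(Y)-Y_x-K*Y_x .
\]
Choose $h_0$, with $h_0$ and $\partial_th_0$ bounded on $\R\times[t_0,t_1]$, such that
\begin{equation}\label{h0}
h_0=P^{t_0}-\D Y+(\text{a function of }t)\quad\text{on } I.
\end{equation}
Unless stated otherwise, $h_0=0$ on $I^c=\R\setminus I$. Given $0\le d\in C^1([t_0,t_1])$, consider on the whole line
\begin{equation}\label{aux}
v_t+F(Y+v_x)-F(Y)-v_{xx}+d(t)\one_{I^c}v=h,\qquad h=h_0+\one_I\,K*v_{xx},
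\end{equation}
and put $w=v_x$. The initial value $w(t_0)$ is the continuous function that equals $y(t_0)-Y(t_0)$ on $I$, is affine on $[-1,0]$ and $[L,L+1]$, and vanishes elsewhere. We take $v(x,t_0)=\int_{-1}^xw(x',t_0)\,dx'$.

Differentiating \eqref{aux} in $x$ shows that $y=Y+w$, restricted to $I$, continues the solution. Moreover,
\begin{equation}\label{update}
P^{t_1}(t)=P^{t_0}(t)+\int_{t_0}^{t_1}K(t-s)(Y_x+w_x)(s)\,ds,\qquad t\ge t_1 .
\end{equation}
Set $\Lc_b=\partial_t+b\partial_x-\partial_x^2+d\one_{I^c}$, $b_0=\int_0^1F'(Y+rw)\,dr$ and $b_1=F'(Y+w)$. All our pointwise estimates come from the following consequences of \eqref{aux}:
\begin{gather}
\Lc_{b_0}v=h,\qquad \Lc_{b_1}v_t=h_t-(b_1-F'(Y))Y_t-d'\one_{I^c}v,\label{par}\\
w_x=b_0w+q,\qquad q=v_t+d\one_{I^c}v-h,\label{ode}\\
|h-h_0|\le C\int_{t_0}^t|w_x|\,ds,\qquad|\partial_t(h-h_0)|\le C|w_x|+C\int_{t_0}^t|w_x|\,ds.\label{mem}
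\end{gather}

\begin{Lemma}\label{lem:exist}
Let $R\ge1$ be such that
\begin{gather*}
|Y|,\ |v(t_0)|,\ |w(t_0)|\le R,\qquad Rd,\ |Y_t|,\ |w_x(t_0)|,\ |h_0|\le R^{\kappa+1},\qquad R|d'|,\ |\partial_th_0|\le R^{2\kappa+1}.
\end{gather*}
Then \eqref{aux} has a solution on $[t_0,t_1]$, and, with $C=C(\kappa,K,T)$,
\[
R^\kappa|v|+|w|^{\kappa+1}+|w_x|+|v_t|\le CR^{\kappa+1}\exp\big(CR^\kappa(t-t_0)\big).
\]
\end{Lemma}

\begin{proof}
\emph{Local existence:} Modify $F$ outside a large interval so that $F'$ and $F''$ are bounded. For a given bounded $h$, Duhamel's formula yields a unique solution $v$ of the first equation in \eqref{aux} that is bounded in $W^{1,\infty}(\R)$. Two sources $h,\tilde h$ give
\[
\|(v-\tilde v)(t)\|_{W^{1,\infty}}\le C\int_{t_0}^t(t-s)^{-1/2}\|(h-\tilde h)(s)\|_\infty\,ds .
\]
As in the classical MacCamy trick, the equation gives, on $I$,
\begin{equation}\label{mac}
K*v_{xx}=K(0)v(t)-K(t-t_0)v(t_0)+K'*v+K*\big(F(Y+v_x)-F(Y)-h\big).
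\end{equation}
Thus $h\mapsto h_0+\one_IK*v_{xx}$ is a contraction for the norm $\sup_te^{-\lambda t}\|h(t)\|_\infty$ when $\lambda$ is large. Of the data $Y$, $h_0$, $v(t_0)$ and $w(t_0)$, this step uses only boundedness.

Suppose now that $h(t_0)=h_0(t_0)$ and $|h_t|\le N$. Comparing $v$ with its time translates gives $|v_t|\le C+CN(t-t_0)$, and the equation gives the same bound for $v_{xx}$. Hence this closed set of sources is invariant if $N$ is large and the time interval is short. We obtain a local solution, for the original $F$, with $v_t$ and $v_{xx}$ bounded. The same difference quotients justify \eqref{par}. They also show that $\limsup_{t\downarrow t_0}\|v_t\|_\infty$ is at most the value computed from \eqref{aux} at $t_0$.

\emph{A priori estimate:} Let $n=R^\kappa\|v\|_\infty+\|v_t\|_\infty+\|h\|_\infty+R^{\kappa+1}$. By \eqref{ode}, $w_x\ge F(Y+w)-Cn$. So $w_x\ge1$ wherever $|w|^{\kappa+1}\ge C'n$, for a suitable $C'$. Since $w$ is bounded on $\R$, there is no such point. Therefore $|w|^{\kappa+1}+|w_x|\le Cn$. The maximum principle in \eqref{par}, together with \eqref{mem}, gives $n(t)\le CR^{\kappa+1}+CR^\kappa\int_{t_0}^tn\,ds$. Gronwall's inequality yields the estimate, and with it existence up to $t_1$.
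\end{proof}

\begin{Lemma}\label{lem:smooth}
For $y_0\in L^\infty(I)$ and all small $t_0>0$, there is a solution on $[0,t_0]$ with $y(t_0)$ Lipschitz on $\overline I$.
\end{Lemma}
\begin{proof}
Apply the above contraction from time $0$, with $Y=0$, $d=0$, $w(0)=\one_Iy_0$ and $h_0=\one_I\int_0^xf_s$. For small times, the modification of $F$ plays no role. Since $w_t-w_{xx}=(h-F(w))_x$, we have $w\in C_tL^2_{\rm loc}\cap L^2_tH^1_{\rm loc}$, and $w|_I$ is a solution. For $t>0$, $v$ belongs to $W^{2,1}_{p,\rm loc}$ for every $p<\infty$. The function $K'*v_{xx}$ is bounded on $I$, by \eqref{mac} with $K'$ in place of $K$. Thus $h_t\in L^p_{\rm loc}$. By \eqref{par}, $v_t$ is locally bounded for $t>0$, and so is $v_{xx}$.
\end{proof}

\begin{Lemma}\label{lem:energy}
In Lemma \ref{lem:exist}, let $d=0$ and $h_0=h_1+h_2$, where $h_1$ and $h_2$ have bounded support. Put $\Gamma=\sup|Y_x|\cdot\sup(|Y|+|w|)^{\kappa-1}$. Then
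\[
\sup_{[t_0,t_1]}\|w\|^2\le Ce^{C\Gamma(t_1-t_0)}\Big(\|w(t_0)\|^2+\int_{t_0}^{t_1}\|h_1\|^2dt+\Big(\int_{t_0}^{t_1}\|\partial_xh_2\|\,dt\Big)^2\Big).
\]
\end{Lemma}
\begin{proof}
The equation $w_t+(b_0w)_x-w_{xx}=h_x$ has bounded coefficients and compactly supported data, so it may be tested with $w$. We have
\[
\int_\R(F(Y+w)-F(Y))w_x\,dx=-\int_\R Y_x\big(F(Y+w)-F(Y)-F'(Y)w\big)dx\le C\Gamma\|w\|^2 .
\]
Hence $E=\|w\|^2+\int_{t_0}^t\|w_x\|^2ds$ satisfies $E'\le C(1+\Gamma)E+C\|h_1\|^2+2\|\partial_xh_2\|\sqrt E$, and the claim follows.
\end{proof}

\section{Stability of Fast Flows}\label{sec:fast}

In this section we show that arbitrarily fast flows can be set up while the stored potential stays bounded.

\begin{Theorem}\label{th:launch}
Let $\beta=0$, $y_0\in L^\infty(I)$ and $t_*\in(0,T)$. There are $B_0,C_1>0$ such that, for every $B_1\ge B_0$, some solution on $[0,t_*]$ satisfies $N_{-B_1}(y(t_*))+[P^{t_*}]\le C_1$.
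\end{Theorem}

The proof needs three lemmas. The first one starts the flow.

\begin{Lemma}\label{lem:flush}
Let $y_0\in L^\infty(I)$ and $t_*\in(0,T)$. For large $B$, there are $t_1<t_*/2$ and a solution on $[0,t_1]$ such that $[P^{t_1}]=O(B)$ and $N_B(y(t_1))=o(B^{\kappa+1})$ as $B\to\infty$.
\end{Lemma}

\begin{proof}
Fix $t_0<t_*/2$ and a solution as in Lemma \ref{lem:smooth}, and let $c=B^\kappa$. Let $Y$ be the continuous function of $x$ that equals $B$ for $x\le-1$, vanishes for $x\ge0$, and is affine in between. Solve \eqref{aux} with $d=0$ and $h_0=\one_IP^{t_0}-F(Y)+Y_x$. Then $z=v+\int_{-1}^x(Y-B)\,dx'+F(B)(t-t_0)$ satisfies $z_x=y-B$ and
\[
z_t+F(B+z_x)-F(B)-z_{xx}=\tilde h:=\one_I(P^{t_0}+K*y_x),\qquad-\tfrac32B(x+1)_+\le z(t_0)\le0 .
\]
Lemma \ref{lem:exist}, with $R=CB$, shows that for $t-t_0=O(1/c)$,
\begin{equation}\label{flushb}
|y|\le CB,\qquad|y_x|+|z_t|+|\tilde h_t|\le CBc,\qquad|\tilde h|\le CB .
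\end{equation}

By convexity, there is $\mu_0>0$ such that $\mu=\mu_0c$ satisfies $F(B)-F(B-p)\ge2\mu p$ for $0\le p\le3B/2$. The function $\Lambda(x)=\frac{3B}{2\mu}\log(1+e^{\mu x})$ has $0\le\Lambda'\le3B/2$ and $\Lambda''\le\mu\Lambda'$. Therefore $-\Lambda(x+1-\mu(t-t_0))$ is a subsolution of the equation for $z$ without source, and it lies below $z$ at $t_0$. Put $t_1=t_0+(L+3)/\mu$. Comparison with this subsolution and with $0$ gives
\begin{equation}\label{flushz}
|z|\le CB/c\qquad\text{for } x\le L+1,\quad t_1-1/\mu\le t\le t_1 .
\end{equation}

Take any points $x_B\in\overline I$, and set $\hat z(\xi,s)=\frac cBz(x_B+\xi/c,\,t_1+s/c^2)$. By \eqref{flushb} and \eqref{flushz}, the functions $\hat z,\hat z_\xi,\hat z_{\xi\xi},\hat z_s$ are uniformly bounded on sets that exhaust $\R\times(-\infty,0]$. Also, $\hat z_s$ solves a linear parabolic equation with bounded drift and source. Along a subsequence, $\hat z,\hat z_\xi,\hat z_s$ thus converge locally uniformly. The limit $\zeta$ and its derivative $p=\zeta_\xi$ are bounded, and
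\[
\zeta_s+F(1+p)-F(1)=\zeta_{\xi\xi}\quad\text{in }\R\times(-\infty,0].
\]

We conclude by Bernstein's argument. For $\Lc=\partial_s+F'(1+p)\partial_\xi-\partial_\xi^2$, we have $\Lc(p^2)\le0$ and $\Lc\zeta=\int_0^prF''(1+r)\,dr\ge\mu_1p^2$, with $\mu_1>0$. The maximum principle for $\mu_1(s-s_0)p^2-\zeta$ gives $\mu_1(s-s_0)p^2\le2\sup|\zeta|$. Letting $s_0\to-\infty$, we find that $\zeta$ is constant.

As the points $x_B$ were arbitrary, $z_x=o(B)$ and $z_t=o(Bc)$ uniformly on $\overline I\times\{t_1\}$. The equation then gives $z_{xx}=o(Bc)$ there. The bound for $P^{t_1}$ follows from \eqref{update} and \eqref{flushb}.
\end{proof}

The second lemma says that a fast flow sweeps errors out of $I$.

\begin{Lemma}\label{lem:fast}
There are $\ve_0,\theta,C>0$, depending only on $\kappa,K,L,T$, with the following property. Let $B\in C^1([t_0,t_1])$, $c=B^\kappa$ and $c_0=c(t_0)$, and let $Y$ be a reference with
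\begin{equation}\label{slow}
B\ge1/\ve_0,\qquad|Y-B|\le\ve_0B,\qquad|Y_t|+|B'|\le\ve_0Bc .
\end{equation}
Put $W=[P^{t_0}-\D Y]$, $N(t)=c\|y-Y\|_{L^\infty(I)}+\|(y-Y)_x\|_{L^\infty(I)}$ and $N_0=N(t_0)$. Assume that
\[
N_0\le\ve_0B(t_0)c_0,\qquad W+N_0/c_0\le\ve_0\min(Bc).
\]
Then $y$ can be continued to $[t_0,t_1]$ so that, with $\Theta(t)=\exp(-\theta\int_{t_0}^tc\,ds)$,
\[
N(t)\le C\Big(N_0\Theta(t)+W+\frac{N_0}{c_0}\Big),\qquad\int_{t_0}^{t_1}\|w_x\|_\infty\,dt\le C\Big(\frac{N_0}{c_0}+W(t_1-t_0)\Big).
\]
\end{Lemma}

\begin{proof}
Solve \eqref{aux} with $d=c$, normalizing \eqref{h0} so that $|h_0|+|\partial_th_0|\le W$. We argue on the maximal time interval on which $|w|\le B/4$. There, $2^{-\kappa}c\le b_0,b_1\le2^\kappa c$.

Fix a smooth nondecreasing $\Psi\ge1$, with $\Psi'=1$ on $I$ and $\Psi'$ compactly supported. If $\ve_0$ is small, then for $b=b_0,b_1$,
\[
\Lc_b\Psi\ge2^{-\kappa}c-C\ge3\theta c\Psi ,
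\]
with a fixed $\theta>0$. Hence a bounded solution of $\Lc_b\varphi=G$ satisfies
\begin{equation}\label{duh}
\|\varphi(t)/\Psi\|_\infty\le\Theta(t)^3\|\varphi(t_0)\|_\infty+\int_{t_0}^t\frac{\Theta(t)^3}{\Theta(s)^3}\|G(s)\|_\infty\,ds .
\end{equation}

Let $n=\|cv/\Psi\|_\infty+\|v_t/\Psi\|_\infty$ and $E=\int_{t_0}^t\|w_x\|_\infty ds$. Since $w$ is bounded, we may integrate \eqref{ode} from $x=+\infty$. With \eqref{mem}, this gives
\begin{equation}\label{rec}
c\|w\|_\infty+\|w_x\|_\infty\le C\|q\|_\infty\le C(n+W+E).
\end{equation}
By \eqref{par}, \eqref{mem}, \eqref{slow} and \eqref{rec},
\[
\|\Lc_{b_0}(cv)\|_\infty+\|\Lc_{b_1}v_t\|_\infty\le C\ve_0cn+Cc(W+E).
\]
Take $C\ve_0\le2\theta$. Then \eqref{duh} and Gronwall's inequality yield $n\le C(N_0\Theta+W+E)$.

We have $|(\log B)'|\le\ve_0c$. So, for small $\ve_0$, both $c/c_0$ and $Bc/(B(t_0)c_0)$ are at least $\Theta^{1/2}$. In particular,
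\[
\int_{t_0}^{t_1}\Theta\,dt\le\frac1{c_0}\int_{t_0}^{t_1}c\,\Theta^{1/2}dt\le\frac2{\theta c_0}.
\]
Now $E'\le C(N_0\Theta+W+E)$ gives $E\le C(N_0/c_0+W(t-t_0))$, and \eqref{rec} gives the bound for $N$, with the norms taken over $\R$. This bound implies $|w|\le C\ve_0B<B/4$, so the maximal interval is $[t_0,t_1]$.
\end{proof}

The third lemma provides references with a prescribed level $B(t)$ in a prescribed potential $H(x,t)$.

\begin{Lemma}\label{lem:ref}
Let $B\ge1$ and $H$ satisfy, with continuous derivatives,
\begin{equation}\label{symb}
\begin{gathered}
|B^{(k)}|\le C_0B^{1+k/5}\quad(k\le4),\\
|\partial_t^kH|+|\partial_t^kH_x|\le C_0B,\qquad|\partial_t^kH_{xx}|\le C_0\quad(k\le3).
\end{gathered}
\end{equation}
With $c=B^\kappa$, define $Y=Y^{B,H}=B+Y_1+Y_2$ on $\overline I$ by
\[
Y_1=\frac{H-B'x}{c},\qquad Y_2=-\frac1c\Big(\int_0^x\partial_tY_1\,dx'+\frac12F''(B)Y_1^2\Big).
\]
Then $|Y-B|\le CB^{1/5}$, $|Y_t|\le CB^{6/5}$ and, at each time $t$,
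\begin{equation}\label{refest}
\Big[\int_0^xY_t\,dx'+F(Y)-H\Big]_{\{t\}}+[Y_x]_{\{t\}}\le CB(t)^{-1/5},
\end{equation}
where $C=C(C_0,\kappa,L)$. In particular, \eqref{slow} holds if $\min B$ is large. Both $[\D Y-H]$ and the seminorm of the contribution of $Y_x$ to \eqref{update} are $O((\min B)^{-1/5})$.
\end{Lemma}

\begin{proof}
Let $r=B^{1/5}$. Then $Y_1=O(B^{1-\kappa}r)$ and $Y_2=O(B^{1-2\kappa}r^2)$. The same bounds hold for their $x$-derivatives, and each time derivative costs at most a factor $Cr$. The first function in \eqref{refest} equals
\[
F(B)+\int_0^x\partial_tY_2\,dx'+\Big(F(Y)-F(B)-c(Y_1+Y_2)-\tfrac12F''(B)Y_1^2\Big).
\]
The last two terms are $O(B^{1-2\kappa}r^3)$, and their time derivatives are $O(B^{1-2\kappa}r^4)=O(B^{-1/5})$. Finally, $Y_x=H_x/c-B'/c+\partial_xY_2$, where $B'/c$ does not depend on $x$ and $[H_x/c]_{\{t\}}\le Cr/c$.
\end{proof}

Two levels $1\le B_0\le B_1$ can be joined, in either direction, by a smooth monotone function $B$ that is constant near both ends and satisfies \eqref{symb} with an absolute constant. It suffices to concatenate steps that change the current level $B$ by a factor at most $2$ in time $B^{-1/5}$. We call such a function a \emph{ramp}. Its duration is at most $CB_0^{-1/5}$, whatever the value of $B_1$.

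\begin{proof}[Proof of Theorem \ref{th:launch}]
We prove the mirror statement. Apply Lemma \ref{lem:flush} with a large level $B_0$. From the time it provides, let $B$ be a ramp from $B_0$ to $B_1$, continued by the constant $B_1$ up to $t_*$. For the reference $Y^{B,0}$ we have $N_0=o(B_0^{\kappa+1})$ and $W=O(B_0)$. So Lemma \ref{lem:fast} applies once $B_0$ is fixed large enough. Its bounds do not depend on $B_1$. Together with \eqref{update} and Lemma \ref{lem:ref}, they give the result.
\end{proof}

\section{Boundary Control of the Memory}\label{sec:write}

We now come to the key step. The flow can be reversed almost instantly, in a way that adds a prescribed profile to the memory.

\begin{Theorem}\label{th:write}
Let $\beta=0$, $t_0\in(0,T)$, $\omega\in C^\infty(\overline I)$ and $C_0>0$. There is $C>0$ such that the following holds for all large $B$. Any solution on $[0,t_0]$ with
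\[
N_{-B}(y(t_0))\le C_0B^{2/5},\qquad[P^{t_0}]\le C_0
\]
can be continued to a time $t_1\le t_0+CB^{-3/5}$ so that, for some $\widetilde B\in[B,2B]$,
\[
N_{\widetilde B}(y(t_1))\le CB^{2/5},\qquad\big[P^{t_1}-P^{t_0}-K(t-t_0)\,\omega(x)\big]\le CB^{-1/5}.
\]
\end{Theorem}

We first describe the reference. Define the profiles $\phi,\phi_1,\phi_2$ by
\[
\phi'=F(\phi)-F(1),\quad\phi(0)=0;\qquad\phi_1'=\phi^\kappa\phi_1-\phi,\quad\phi_1(0)=1;\qquad\phi_2(\xi)=-\xi\phi(\xi).
\]
The standing shock $\phi$ decreases from $1$ to $-1$. Since $(\phi_1-1)'=\phi^\kappa(\phi_1-1)+\phi^\kappa-\phi$, the functions $\phi^2-1$ and $\phi_1-1$, and all derivatives of $\phi$ and $\phi_1$, are $O(e^{-3|\xi|/4})$. If $\kappa=1$, then $\phi_1\equiv1$.

Define $A$ by $A-A^{8/5-\kappa}=B$, and set
\[
\widetilde B=A+A^{8/5-\kappa},\qquad c=A^\kappa,\qquad\alpha=A/c\le1 .
\]
Extend $\omega$ to an element of $C_c^\infty(-1,L+1)$. The position $X$ and speed $\sigma$ of the shock are given by
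\begin{equation}\label{speed}
X'=\sigma=\Big(A^{-3/5}-\frac{\omega(X)}{2A}\Big)^{-1},\qquad X(t_0)=-1,
\end{equation}
and $t_1$ is defined by $X(t_1)=L+1$. Then $\sigma\sim A^{3/5}$, $t_1-t_0=O(A^{-3/5})$, and
\begin{equation}\label{sig}
\sigma'=O(A^{4/5}),\qquad\sigma''=O(A^{7/5}),\qquad\sigma'''=O(A^2).
\end{equation}
With $\xi=c(x-X(t))$, we take
\[
Y=A\phi(\xi)+\zeta,\qquad\zeta=\zeta_1+\zeta_2,\qquad\zeta_1=\alpha\sigma\phi_1(\xi),\qquad\zeta_2=\alpha c^{-2}\sigma'\phi_2(\xi).
\]
Here $\phi_2$ is frozen at its boundary values for $|\xi|\ge(L+2)c$, which has no effect on $\overline I$. Up to errors that are exponentially small in $C^1(\overline I)$, we have $Y(t_0)=-B$ and $Y(t_1)=\widetilde B$.

Fix $\nu\in(0,1/8]$ so small that $|\phi(\xi)|^\kappa\ge1/2$ whenever $|\tanh\nu\xi|\ge1/2$. We use the weights
\[
\rho=1/\cosh(\nu\xi),\qquad\Pi=1+c\rho .
\]
Since $X'\sim A^{3/5}$, we have, uniformly in $x$,
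\begin{equation}\label{dwell}
\int_{t_0}^{t_1}\Pi\,dt\le CA^{-3/5}.
\end{equation}

\begin{Lemma}\label{lem:shock}
We have $|\zeta|\le CA^{3/5}$ and $|Y_t|\le CA^{8/5}\Pi$, and $h_0$ can be chosen in \eqref{h0} so that
\[
|h_0|\le CA^{2/5},\qquad|\partial_th_0|\le CA^{2/5}(c+c^3\rho).
\]
Moreover,
\begin{equation}\label{stored}
\Big[\int_{t_0}^{t_1}K(t-s)Y_x(s)\,ds-K(t-t_0)\omega\Big]_{[t_1,T]}\le CA^{-1/5}.
\end{equation}
\end{Lemma}

\begin{proof}
Write $G=O_*(M)$ if $|G|\le CM$ and $|G_t|\le CMA^{3/5}\Pi$. This notation respects sums and products. By \eqref{sig}, $\zeta_1=O_*(\alpha A^{3/5})$, $\zeta_2=O_*(\alpha A^{-1/5})$ and $Y=O_*(A)$. This gives the first two bounds.

We have $Y_t=-\sigma Y_x+\alpha\sigma'\phi_1+\alpha c^{-2}\sigma''\phi_2$. The equations for $\phi$ and $\phi_1$ then show that, on $I$ and up to a function of $t$,
\begin{equation}\label{res}
\int_0^xY_t\,dx'+F(Y)-Y_x=\frac{\alpha\sigma'}{c}\phi_3(\xi)+\frac{\alpha\sigma''}{c^3}\int_0^\xi\phi_2+(\mathcal N-\sigma\zeta),
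\end{equation}
where
\[
\phi_3=\int_0^\xi\phi_1+\phi^\kappa\phi_2-\phi_2',\qquad\mathcal N=F(A\phi+\zeta)-F(A\phi)-F'(A\phi)\zeta .
\]
The linear growth of the first two terms in $\phi_3$ cancels, so $\phi_3$ is bounded and $\phi_3'=O(e^{-|\xi|/2})$. Also $c^{-2}\int_0^\xi\phi_2=O_*(1)$. Thus the first two terms on the right of \eqref{res} are $O_*(A^{2/5})$. If $\kappa\ge3$, the last term is $O_*(\alpha A^{6/5})=O_*(1)$. If $\kappa=1$, it equals $\zeta_2^2/2-\sigma^2/2$, which is $O_*(1)$ up to a function of $t$.

Next, $|Y_x|\le CAc\rho+C$, so \eqref{dwell} gives $\int_{t_0}^{t_1}|Y_x|\,dt\le CA^{2/5}$. Hence $|K*Y_x|\le CA^{2/5}$ and $|\partial_t(K*Y_x)|\le CAc\rho+CA^{2/5}$. Since $A\le c$, the bounds for $h_0$ follow.

Changing variables by means of \eqref{speed}, we obtain, for $x\in I$,
\[
\int_{t_0}^{t_1}Ac\,\phi'(\xi)\,dt=\int_{-1}^{L+1}c\,\phi'(c(x-X))\Big(A^{2/5}-\frac{\omega(X)}2\Big)dX=-2A^{2/5}+\omega(x)+O(1/c).
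\]
In the same way, $\int\partial_x\zeta_1\,dt=\alpha\int c\,\phi_1'(c(x-X))\,dX$ is exponentially small, because $\phi_1(\pm\infty)=1$. Also $\int|\partial_x\zeta_2|\,dt=O(A^{-4/5})$. For $k=K$ and $k=K'$, replacing $k(t-s)$ by $k(t-t_0)$ in $\int k(t-s)Y_x(s)\,ds$ produces an error $O(A^{-3/5}A^{2/5})$. This proves \eqref{stored}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:write}]
Solve \eqref{aux} with $d=c$ and with $h_0$ from Lemma \ref{lem:shock}. Put $W=A^{2/5}$. At time $t_0$ we have $c|v|+c|w|+|v_t|\le CW$. We argue on the maximal time interval $J$ on which
\begin{equation}\label{boot}
|w|\le A^{1/2},\qquad\int_{t_0}^t|w_x|\,ds\le1\qquad\text{on }\R .
\end{equation}
On $J$ we have $|h|\le CW$. For $b=b_0,b_1$, both $b/c$ and $(b-\sigma)/c$ equal $\phi^\kappa+o(1)$, uniformly as $A\to\infty$. Let
\[
n=\sup_{\R\times J}\frac{c|w|+|w_x|}{\Pi},
\]
which is finite by Lemma \ref{lem:exist}.

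\smallskip\noindent\emph{Barriers:} Since $\phi(\xi)$ has the sign of $-\xi$, the choice of $\nu$ gives
\[
\Lc_b\rho\ge c^2\rho\Big(\nu|\phi|^\kappa|\tanh\nu\xi|+\nu^2(1-2\tanh^2\nu\xi)-o(1)\Big)\ge\frac{\nu^2}4c^2\rho .
\]
Let $\langle\xi\rangle=\sqrt{1+\xi^2}$ and $\psi=e^{-\langle\xi\rangle/c}$. Then $\psi_x=-\psi\,\xi/\langle\xi\rangle$ and $\psi_{xx}\le1$, and $\psi\ge e^{-L-2}$ on $I$. So $\Psi=1+\psi+\rho/c$ takes values in $[1,3]$ and satisfies
\[
\Lc_b\Psi\ge c\Big(\frac{|\xi|}{\langle\xi\rangle}|\phi|^\kappa\psi+\one_{I^c}+\frac{\nu^2}4\rho-o(1)\Big)\ge\frac cC .
\]

\smallskip\noindent\emph{Estimates of $v$ and $v_t$:} Comparing $v$ with multiples of $\Psi$ in \eqref{par} gives $c|v|\le CW$. Next, $|b_1-F'(Y)|\le Cc|w|/A\le Cn\Pi/A$. By \eqref{par}, \eqref{mem} and Lemma \ref{lem:shock},
\[
|\Lc_{b_1}v_t|\le CW(c+c^3\rho)+Cn\Pi+CnA^{3/5}\Pi^2\le C(W+A^{-2/5}n)(c+c^3\rho).
\]
Comparison with multiples of $\Psi+c\rho$ yields $|v_t|\le C(W+A^{-2/5}n)\Pi$. The function $q$ in \eqref{ode} therefore obeys the same bound.

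\smallskip\noindent\emph{Estimates of $w$ and $w_x$:} Fix $t\in J$. By the mean value theorem, there is a point $\xi_1\in[-1,1]$ at which $|w|\le c\|v\|_\infty\le CW$. In the variable $\xi$, \eqref{ode} reads $w_\xi=(b_0/c)w+q/c$. The coefficient $b_0/c$ is bounded. It is at most $-1/2$ to the right of a fixed interval, and at least $1/2$ to its left. Integrating outwards from $\xi_1$, we get
\[
c|w(\xi)|\le CcWe^{-|\xi|/2}+C\int_\R e^{-|\xi-\xi'|/2}|q(\xi')|\,d\xi'\le C(W+A^{-2/5}n)\Pi,
\]
because $\nu<1/2$. By \eqref{ode}, $|w_x|$ obeys the same bound. Thus $n\le C(W+A^{-2/5}n)$, and $n\le CW$ for large $A$.

\smallskip\noindent\emph{Conclusion:} By \eqref{dwell},
\[
|w|\le CA^{2/5},\qquad\int_J|w_x|\,dt\le CWA^{-3/5}=CA^{-1/5}.
\]
This improves \eqref{boot}, so $J=[t_0,t_1]$. The estimate of $P^{t_1}$ now follows from \eqref{update} and \eqref{stored}. Finally, $\Pi\le2$ on $I\times\{t_1\}$, so $N_{\widetilde B}(y(t_1))\le CW$.
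\end{proof}

\section{Controllability of Nonlinear System}\label{sec:main}

We can now state the main result.

\begin{Theorem}\label{th:main}
Assume \textup{(\textbf{A1})}. The system \eqref{model} is globally approximately controllable at time $T$ if and only if $\beta=0$ and $K\not\equiv0$ on $[0,T]$. If this condition fails, the set of states reachable at time $T$ is not dense in $L^2(I)$ for any $y_0\in L^\infty(I)$.
\end{Theorem}

Necessity rests on two a priori bounds of classical type (compare \cite{FI,Diaz}).

\begin{Lemma}\label{lem:neg}
$(a)$ Let $\beta>0$ and $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$. Every solution satisfies $\|\chi^2y(T)\|\le C(1+\|y_0\|)$, with $C$ independent of the controls.

$(b)$ Let $K\equiv0$. There is $R>0$, independent of $y_0$, of the controls and of $\beta\in[0,1]$, such that every solution satisfies $y(T)\ge-R$ on $(L/4,L/2)$ or $y(T)\le R$ on $(L/2,3L/4)$.
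\end{Lemma}

\begin{proof}
$(a)$ Test \eqref{eq} with $\chi^4y$. By Young's inequality, $\chi^3|y|^{\kappa+2}+\chi^2y^2\le\epsilon\chi^4y^{2\kappa+2}+C_\epsilon$ for each $\epsilon>0$. So the leading term of $\beta g$ absorbs the terms produced by the cutoff, and
\[
\frac d{dt}\|\chi^2y\|^2+\|\chi^2y_x\|^2\le C+C\int_0^t\|\chi^2y_x\|^2ds .
\]
Gronwall's inequality gives the claim.

$(b)$ On the rectangle $S=[L/8,7L/8]\times[T/2,T]$, the solution is strong and continuous. Let $C_2=\|f_s\|_\infty+\sup_{r\ge0}\max\{g(r),-g(-r)\}$ and
\[
\bar y=\Big(\frac x{t-T/2}\Big)^{1/\kappa}+2\Big(\frac{7L}8-x\Big)^{-1/\kappa}+C_2t .
\]
The first two terms are positive supersolutions of $y_t+y^\kappa y_x=y_{xx}$, increasing in $x$. Hence $\bar y_t+\bar y^\kappa\bar y_x-\bar y_{xx}\ge C_2$. Since $\bar y$ is infinite on the bottom and right sides of $S$, the maximum principle shows that every component of $\{y>\bar y\}$ in $S$ meets the left side. Likewise, every component of $\{y(x,t)<-\bar y(L-x,t)\}$ meets the right side.

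Let $R$ be the maximum of $\bar y(\cdot,T)$ on $[L/4,3L/4]$. If the claim fails, there are $x_1<x_2$ in this interval with $y(x_1,T)<-R$ and $y(x_2,T)>R$. Then a path in $S$ on which $y<0$ joins $(x_1,T)$ to the right side, and a path on which $y>0$ joins $(x_2,T)$ to the left side. These paths must cross, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Necessity and the last assertion follow from Lemma \ref{lem:neg}; in case $(b)$, the target $(R+1)\operatorname{sgn}(x-L/2)$ cannot be approached.

Let now $\beta=0$ and $K\not\equiv0$. By density, we may assume $y_T\in C_c^\infty(I)$, and we extend it by zero. Choose $t_*\in(0,T)$ with $K(T-t_*)\ne0$. For a large parameter $M$ and $t\ge t_*$, set
\[
k(t)=\frac{K(t-t_*)}{K(T-t_*)},\qquad m(t)=M\int_t^Tk(s)\,ds,\qquad H(x,t)=m'(t)x .
\]
Thus $m$ is the uniform flow that the force $H_x$ brings to rest at time $T$. Fix $t_*<t_2<t_3<T$ such that $1/2\le k\le2$ on $[t_2,T]$. Below, $C$ does not depend on $M$ or $B_1$.

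\smallskip\noindent\emph{Storing the force:} Apply Theorem \ref{th:launch} on $[0,t_*]$. Then apply Theorem \ref{th:write} at $t_*$, with $\omega(x)=-Mx/K(T-t_*)$. If $B_1$ is large enough in terms of $M$, we reach a time $t_1<(2t_*+t_2)/3$ and a level $\widetilde B\in[B_1,2B_1]$, with $\widetilde B\ge M$, such that
\[
N_{\widetilde B}(y(t_1))\le C_MB_1^{2/5},\qquad[P^{t_1}-H]\le C_1+1 .
\]
The essential point is that $C_1$ does not depend on $M$.

\smallskip\noindent\emph{Slowing down:} Put $\bar m=M^{1/(\kappa+1)}$ and $t_4=T-\Lambda\bar m^{-\kappa}$. Since $m(t)\ge M(T-t)/2$ on $[t_2,T]$, we can fix $\Lambda$, independent of $M$, so that
\begin{equation}\label{Lam}
2|m'|\le\ve_0m^{\kappa+1}\ \text{ on }[t_3,t_4],\qquad\int_{t_4}^Tm^\kappa\,dt>L .
\end{equation}
We define a level $B$ on $[t_1,t_4]$ in three pieces.
\begin{itemize}
\item It equals $\widetilde B$ until $(t_*+t_2)/2$, then follows a ramp down to $M$, and stays there until $t_2$.
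\item On $[t_2,t_3]$ it equals $Mb(t)$, where $b>0$ is a fixed $C^4$ function, equal to $1$ near $t_2$ and to $m/M$ near $t_3$.
\item On $[t_3,t_4]$ it equals $m$.
\end{itemize}
Let $Y=Y^{B,H}$. On $[t_1,t_3]$, \eqref{symb} holds with $C_0$ independent of $M$ and $B_1$. On $[t_3,t_4]$ we have $Y=m$, and the left side of \eqref{refest} vanishes. By Lemma \ref{lem:ref} and \eqref{Lam}, condition \eqref{slow} holds for large $M$, and $W\le C_1+2$. Also $\min(Bc)\ge M/C$ and $N_0\le C_MB_1^{2/5}$. Enlarging $B_1$, we ensure $N_0/c_0\le1$ and $N_0\Theta(t_4)\le1$. Lemma \ref{lem:fast} and \eqref{update} now give
\begin{equation}\label{t4}
\bar m^\kappa\|y(t_4)-m(t_4)\|_\infty+\|y_x(t_4)\|_\infty+[P^{t_4}-H]\le C .
\end{equation}

\smallskip\noindent\emph{Bringing in the target:} On $[t_4,T]$ we use the reference
\[
Y=m(t)+z,\qquad z(x,t)=y_T\Big(x+\int_t^Tm^\kappa\,ds\Big),\qquad x\in\R .
\]
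Then $Y(T)=y_T$, and $Y(t_4)=m(t_4)$ on $I$ by \eqref{Lam}. Up to a function of $t$,
\[
\D Y=H+r-K*z_x,\qquad r=F(m+z)-F(m)-m^\kappa z-z_x .
\]
We solve \eqref{aux} with $d=0$ and $h_0=h_1+h_2$. Here $h_2=-r$ on all of $\R$. The function $h_1$ vanishes outside $I$, and on $I$ it equals $P^{t_4}-H+K*z_x$ minus the value of this expression at $x=0$.

By \eqref{t4}, $|h_1|\le C$. Since $0\le m\le C\bar m$, we have $\|\partial_xh_2\|\le C\bar m^{\kappa-1}$. Lemma \ref{lem:exist} applies with $R=C\bar m$, and $T-t_4=\Lambda\bar m^{-\kappa}$, so $|w|\le C\bar m$. Thus $\Gamma\le C\bar m^{\kappa-1}$ in Lemma \ref{lem:energy}, which gives
\[
\|y(T)-y_T\|_{L^2(I)}^2\le Ce^{C/\bar m}\big(\bar m^{-2\kappa}+\bar m^{-\kappa}+\bar m^{-2}\big).
\]
The right side tends to zero as $M\to\infty$.
\end{proof}

A single shock produces a force with the time profile $K(t-t_0)$. If the translates of $K$ span a dense subspace, several shocks produce any force, and the whole trajectory can be prescribed.

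\begin{Theorem}\label{th:track}
Assume \textup{(\textbf{A1})} and $\beta=0$. Let $K(t)=\int_{[0,\infty)}e^{-\lambda t}d\mu(\lambda)$, where $\mu$ is a finite positive measure whose support has a finite accumulation point; for example, $K(t)=(1+t)^{-p}$ with $p>0$. Then, for all $y_0\in L^\infty(I)$, $\tau\in(0,T)$, $y_d\in C(\overline I\times[\tau,T])$ and $\ve>0$, there are controls $u_1,u_2\in L^\infty(0,T)$ such that the solution of \eqref{model} satisfies
\[
|y-y_d|\le\ve\qquad\text{on }\overline I\times[\tau,T].
\]
\end{Theorem}

\begin{proof}
We may assume that $y_d$ is smooth. Put $\tau_1=\tau/2$.

\smallskip\noindent\emph{Density of the translates:} Suppose that a continuous functional $\ell$ on $C^1([\tau_1,T])$ annihilates $K(\cdot-s)$ for all $s\in(\tau_1/2,\tau_1)$. Let $\hat\ell(\lambda)=\ell(e^{-\lambda\,\cdot})$. The function $s\mapsto\int e^{\lambda s}\hat\ell(\lambda)\,d\mu(\lambda)$ is holomorphic for $\operatorname{Re}s<\tau_1$, so it vanishes there. By uniqueness of the Laplace transform, the entire function $\hat\ell$ vanishes on the support of $\mu$, and hence everywhere. Thus $\ell$ annihilates polynomials, and $\ell=0$. Using a partition of unity in $x$, we conclude that the products $K(t-s)\omega(x)$, with $s\in(\tau_1/2,\tau_1)$ and $\omega$ smooth, span a dense subspace of $C(\overline I;C^1([\tau_1,T]))$.

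\smallskip\noindent\emph{The required force:} Let $B^*(t)=(t-\tau_1)^{-5}$. For a large level $\widehat B$, let $B$ interpolate smoothly between $\widehat B$, for $t\le\tau_1+\widehat B^{-1/5}$, and $B^*$, for $t\ge\tau_1+2\widehat B^{-1/5}$. This can be done so that $B$ and $B^*$ satisfy \eqref{symb} with an absolute constant. Fix $\tau_2\in(\tau_1,\tau)$ so close to $\tau_1$ that $Y^{B,0}$ satisfies \eqref{slow} on $[\tau_1,\tau_2]$ for all large $\widehat B$.

Let $Y^*$ be smooth on $\overline I\times(\tau_1,T]$, equal to $Y^{B^*,0}$ for $t\le\tau_2$ and to $y_d$ for $t\ge\tau$. Define $H^*$ as $\D Y^*$ with initial time $\tau_1$, after subtracting from each term, and from $Y^*_x$ inside the convolution, its value at $x=0$. By \eqref{refest}, $H^*$ extends to an element of $C(\overline I;C^1([\tau_1,T]))$.

Let $Y$ equal $Y^{B,0}$ up to $\tau_2$ and $Y^*$ afterwards. It differs from $Y^*$ only for $t\le\tau_1+2\widehat B^{-1/5}$, so \eqref{refest} also gives
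\begin{equation}\label{Hstar}
[\D Y-H^*]_{[\tau_1,T]}\to0\qquad\text{as }\widehat B\to\infty .
\end{equation}

\smallskip\noindent\emph{Storing the force:} Let $\ve'>0$ be small; the constants $C$ below do not depend on it. Apply Theorem \ref{th:launch} with $t_*=\tau_1/4$. Then follow a ramp from the level $-B_1$ to a level $-B_2$, where $B_2\ge B_1$. By Lemmas \ref{lem:fast} and \ref{lem:ref}, this ramp ends with $N_{-B_2}(y)\le C$ and changes the stored potential by at most $CB_1^{-1/5}$. Fix $B_1$ so that this change is at most $\ve'$ and the ramp ends before $\tau_1/2$.

By Lemma \ref{lem:cont}, there is a smooth $H_0$ with $[P^{t_*}-H_0]\le\ve'$. By the first step, there are times $\tau_1/2<s_1<\dots<s_n<\tau_1$ and smooth profiles $\omega_i$ such that
\[
[H_n-H^*]_{[\tau_1,T]}\le\ve',\qquad\text{where }H_j=H_0+\sum_{i\le j}K(t-s_i)\omega_i(x).
\]
Adding a zero profile if necessary, we take $n$ odd. None of these choices depends on $B_2$, which we now send to infinity.

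At each time $s_j$, we apply Theorem \ref{th:write}, or its mirror image, with $\omega=\omega_j$. During the rest of the time up to $\tau_1$, we hold the current level constant by Lemma \ref{lem:fast}. For this we use the reference of Lemma \ref{lem:ref} with $H=H_j$, where $j$ is the number of shocks already sent. By induction, each of these stages starts with $N_0=O(B_2^{2/5})$ and a bounded stored potential, so the hypotheses are met.

Let $D$ be the seminorm of the difference between the stored potential and the current $H_j$. Initially $D\le2\ve'$. A shock increases $D$ by $o(1)$. Holding the level for a time $\Delta$ replaces $D$ by at most $(1+C\Delta)D+o(1)$, where $C$ depends only on $\kappa,K,L,T$. Hence at time $\tau_1$ we have a positive level $\widehat B\in[B_2,2^nB_2]$, and
\[
N_{\widehat B}(y(\tau_1))=O(B_2^{2/5}),\qquad[P^{\tau_1}-H^*]\le(2e^{CT}+1)\ve'+o(1).
\]

\smallskip\noindent\emph{Tracking:} By \eqref{Hstar}, $[P^{\tau_1}-\D Y]\le C\ve'$ for large $B_2$. Apply Lemma \ref{lem:fast} on $[\tau_1,\tau_2]$. Both $N_0/c_0$ and $N_0\Theta(\tau_2)$ tend to zero, so
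\[
\|(y-Y^*)(\tau_2)\|_{W^{1,\infty}(I)}+\int_{\tau_1}^{\tau_2}\|w_x\|_\infty\,dt\le C\ve' .
\]
On $[\tau_2,T]$, solve \eqref{aux} with the fixed reference $Y^*$ and $d=0$. By \eqref{update}, we can take $|h_0|+|\partial_th_0|\le C\ve'$. Lemmas \ref{lem:exist} and \ref{lem:energy} give $\|w_x\|_\infty\le C$ and $\|w\|\le C\ve'$. Since $\|w\|_\infty^3\le C\|w\|^2\|w_x\|_\infty$, the result follows by taking $\ve'$ small.
\end{proof}

\begin{Corollary}\label{cor:beta}
Assume \textup{(\textbf{A1})} and $K\not\equiv0$ on $[0,T]$. For all $y_0\in L^\infty(I)$, $y_T\in L^2(I)$ and $\ve>0$, there is $\beta_0>0$ such that, for each $\beta\in[0,\beta_0]$, some controls give $\|y(T)-y_T\|<\ve$. For the kernels of Theorem \ref{th:track}, the conclusion of that theorem holds for $0\le\beta\le\beta_0(y_0,\tau,y_d,\ve)$.
\end{Corollary}

\begin{proof}
Let $Y$ be the solution constructed for $\beta=0$ and accuracy $\ve/2$, extended by zero outside $I$. Solve \eqref{aux} from $v(0)=0$, with $d=0$ and with $h_0$ replaced by $\beta\one_I\int_0^xg(Y+v_x)\,dx'$. After $F$ and $g$ are truncated, the contraction in the proof of Lemma \ref{lem:exist} applies on $[0,T]$ and gives $|v_x|\le C\beta$. For small $\beta$ the truncation is inactive. As in Lemma \ref{lem:smooth}, $Y+v_x$ is then a solution of \eqref{eq} on $I$.
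\end{proof}

\section{Comments and Conclusion}

We have determined when the one-dimensional GBH equation with memory, with an odd exponent and two boundary controls, is globally approximately controllable. The obstruction caused by convection disappears for every nonzero $C^3$ kernel, in particular for $K(t)=e^{-\delta t}$ and every $T>0$. The obstruction caused by the Huxley term survives for every kernel. With memory, however, any given target can be approached once $\beta$ is small enough, whereas Lemma \ref{lem:neg}$(b)$ shows that this is false without memory.

Theorem \ref{th:main} concerns the state $y(T)$ alone. The controls are large, and they leave a large force in the memory at time $T$. We obtain control over a whole time interval only for the kernels of Theorem \ref{th:track}, which do not include a single exponential, and we make no claim about stabilization as $t\to\infty$. The standing shock needs an even flux and inflow from both ends. Our argument therefore leaves open the case of even $\kappa$ and the case of one insulated end, which corresponds to the mixed boundary conditions of \cite{BAM}.

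\end{document}
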